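# Inpainting by Adaptive Haar-Wavelet Shrinkage: A Convergence Criterion and Its Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Setzer, and Steidl proved that their Haar-wavelet inpainting algorithm converges when its rotations and weights are fixed. We extend this theorem to parameters that are recomputed in each step from the smoothed iterate. Consider $\ell_p$ shrinkage with $1<p\le2$, weights bounded away from zero, and a Lipschitz update rule. A local smallness condition on the variation of the image near the holes then gives linear convergence in the maximum norm. The constants depend on the hole size and the gray value range, but not on the image size. Under a stronger assumption on the mask, the result also covers $p=1$ with large diagonal thresholds and the edge enhancing diffusion variant, whose convergence was left open. For this variant, with smoothing scale $\sigma\ge1$ and contrast parameter $\alpha$, a local variation of at most a small multiple of $\alpha\sigma$ suffices. This order is optimal for large $\sigma$: we construct images with four missing pixels and local variation $O(\alpha\sigma)$ for which almost every start leads to divergence, however small the time step.

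**Key words.** image inpainting, wavelet shrinkage, edge enhancing diffusion, solution-driven adaptivity, linear convergence

**AMS subject classifications.** 68U10, 65K10, 47H10

## 1. Introduction

In image inpainting, the gray values are observed only on a part of the pixel grid, and the others have to be filled in. We use the periodic grid $\Omega=\mathbb Z_n^2$ and denote the set of observed pixels by $C$, where $\emptyset\ne C\ne\Omega$. Let $f$ be an image on $\Omega$ that carries the observed values on $C$. Let $P_C$ be the multiplication by the indicator function of $C$, and put $P:=I-P_C$. A common approach, analyzed by Cai, Chan, and Shen [3], alternates between shrinking the coefficients in a Parseval frame $A$ and reinserting the data:

$$u_{r+1}=P_Cf+PA^{\mathrm T}\mathcal T(Au_r).\tag{1}$$

Chan, Setzer, and Steidl [4] take for $A$ the undecimated Haar frame with $m$ levels. Their operator $\mathcal T$ rotates the horizontal and vertical details, applies the shrinkage of a weighted $\ell_p$ penalty, and rotates back. It is the proximal map of a convex function $J$. Their main result [4, Theorem 4.5] says that, for $p\in[1,2]$ and *fixed* rotations and weights, (1) converges to a solution of

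$$\min_{P_Cu=P_Cf}\ \min_d\ \Big\{\tfrac12\|Au-d\|_2^2+J(d)\Big\}.\tag{2}$$

Two questions remain open in [4]. The first is the rate of convergence [4, Remark 4.6]. The second concerns their Algorithm (E), which gives the best result in their first experiment. It recomputes the parameters in each step by a rule from edge enhancing diffusion (EED) [15, 16], so that the convex theory no longer applies.

For fixed parameters, linear convergence as such is now available from general error bound theory. See [6] for quadratic growth and [14, Theorems 2 and 4] for piecewise affine averaged maps, which covers $p=1$. These results do not say how the rate depends on the image size. A convergence factor for a related framelet iteration is given in [2].

Less is known for parameters that depend on the solution. Lenzen, Lellmann, Becker, and Schnörr [11] prove uniqueness and convergence for adaptive total variation under a contraction condition that is independent of the image size. They need an invertible forward operator, which excludes inpainting. A contraction condition for adaptive image decomposition appears in [8]. Existence of fixed points is shown in [10], which includes inpainting, and in [12]. For continuous EED inpainting, Bildhauer, Cárdenas, Fuchs, and Weickert [1] obtain a solution and, under further conditions, convergent subsequences of an iteration. They note that no uniqueness result is available. We know of no earlier convergence theorem or counterexample for Algorithm (E).

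In this paper, the parameters may be Lipschitz functions of the smoothed gradient of the current iterate. We prove the following.

- The iteration converges linearly in the maximum norm, with constants independent of $n$, if the variation of $f$ near the holes satisfies a local smallness condition (Theorem 3.3). This condition is not needed for fixed parameters. For $1<p\le2$, every mask is allowed if the weights are bounded away from zero. If each missing pixel is a corner of a rectangle with three observed corners, only the diagonal weights need a lower bound. In that case $p=1$ is included, provided that the bound is large compared with the gray values.
- For masks of the latter kind, Algorithm (E) has a unique fixed point and converges from every start if the local variation is at most $c\,\alpha\sigma$ (Corollary 3.4). Here $\alpha$ is the contrast parameter and $\sigma\ge1$ is the smoothing scale.
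- Algorithm (E) does not converge in general. With one level, it can fail for every choice of its parameters (Proposition 4.1). For any number of levels and large $\sigma$, the order $\alpha\sigma$ is optimal, even for arbitrarily small time steps (Theorem 4.2).

As in [4, Theorem 4.5], the boundary conditions are periodic. The rotations act pixelwise, as in all the experiments of [4]. Our constants are not optimized, and we do not claim that the criterion covers those experiments.

Section 2 introduces the adaptive algorithm and our assumptions. Section 3 contains the convergence proof, and section 4 the examples of divergence.

## 2. Adaptive Haar-wavelet shrinkage

Let $n\ge2^m$. We write $|x|_\infty$ for the periodic maximum norm on $\Omega$, $|\cdot|$ for the Euclidean norm on $\mathbb R^2$ and $\mathbb R^3$, and $\|\cdot\|$ for the $\ell_2$ norm.

For $k=1,\dots,m$, let $\varphi_k$ and $\psi_k$ be the filters supported on $\{0,\dots,2^k-1\}$ with $\varphi_k=2^{-k}$, and with $\psi_k=-2^{-k}$ on the first half and $\psi_k=2^{-k}$ on the second half. The *cell* $(k,x)$ is the square $x+\{0,\dots,2^k-1\}^2$. Its Haar details are

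$$Wu(k,x):=\sum_j u(x+j)\,\big(\psi_k(j_1)\varphi_k(j_2),\ \varphi_k(j_1)\psi_k(j_2),\ \psi_k(j_1)\psi_k(j_2)\big)^{\mathrm T}.$$

We denote the first two components by $H^{(k)}u(x)$ and the third by $H_{11}^{(k)}u(x)$. Up to signs and ordering, the frame $A$ of [4] consists of $W$ and the low-pass filter $H_{00}^{(m)}$ given by $\varphi_m\otimes\varphi_m$. Since $A^{\mathrm T}A=I$, we have $\|W\|\le1$. The three filters of a cell are orthogonal with norm $2^{-k}$, so Bessel's inequality gives

$$|Wu(k,x)|\le\max\{|u(z)|:z\text{ in the cell }(k,x)\}.\tag{3}$$

Fix $p\in[1,2]$ and put $T_\lambda(s):=\operatorname{argmin}_z\{\frac12(s-z)^2+\frac1p|\lambda z|^p\}$. A *rule* assigns to each cell and each $\xi\in\mathbb R^2$ an orthogonal matrix $V\in\mathbb R^{2,2}$ and weights $\lambda_1,\lambda_2,\lambda_{11}\ge0$. With $U:=\operatorname{diag}(V,1)$, the shrinkage in this cell is

$$\mathcal T(\xi;y):=U\,(T_{\lambda_1},T_{\lambda_2},T_{\lambda_{11}})(U^{\mathrm T}y),\qquad y\in\mathbb R^3.$$

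The rule is evaluated at $\xi_k(u)(x):=H^{(k)}(K*u)(x)$, where $K\ge0$ is a kernel with sum one. We call the rule *constant* if it does not depend on $\xi$. It may still vary from cell to cell.

> **Algorithm I (Adaptive shrinkage)**
>
> Initialization: $u_0$ with $P_Cu_0=P_Cf$.
>
> For $r=0,1,\dots$
>
> (i) Compute $\hat u_{r+1}=(H_{00}^{(m)})^{\mathrm T}H_{00}^{(m)}u_r+W^{\mathrm T}\mathcal T(\xi(u_r);Wu_r)$.
>
> (ii) Set $u_{r+1}=P_Cf+P\hat u_{r+1}$.

The condition on $u_0$ holds after one step in any case. For a constant rule, this is Algorithm I.1 of [4]. The values of $f$ outside $C$ do not affect the iteration. In the criteria below they may be chosen freely, for instance as those of the original image.

Put $t:=1$ if $p<2$. If $p=2$, let $t\in(0,1]$ be an upper bound of $\lambda^2/(1+\lambda^2)$ over all weights $\lambda$ of the rule. Then all maps $s\mapsto s-T_\lambda(s)$ have slopes in $[0,t]$. With $\Psi(\xi;y):=(y-\mathcal T(\xi;y))/t$, the algorithm becomes

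$$u_{r+1}=u_r-t\,PW^{\mathrm T}\Psi(\xi(u_r);Wu_r).\tag{4}$$

We say that $C$ is *$h$-dense* if every pixel has distance at most $h$ from $C$. Every mask is $h$-dense for some $h$. We say that $C$ is *$h$-rectangular* if every missing pixel is a corner of an axis-parallel rectangle with side lengths in $[1,h]$ whose other three corners lie in $C$. This holds, for example, if each hole is enclosed by an observed rectangular frame with sides at most $h$.

**Lemma 2.1.** *Let $v=Pv$.*

(i) *If $C$ is $h$-dense, then $\|v\|^2\le144h^3\sum_x|Wv(1,x)|^2$.*

(ii) *If $C$ is $h$-rectangular, then $\|v\|^2\le64h^4\|H_{11}^{(1)}v\|^2$.*

*Proof.* (i) The number $16|Wv(1,x)|^2$ is the sum of $(v(z)-v(z'))^2$ over the six pairs of pixels in the cell. Join each pixel to $C$ by a path of at most $h$ horizontal, vertical, or diagonal steps, and apply the Cauchy–Schwarz inequality along it. Each pair of neighbors is used by at most $(2h+1)^2\le9h^2$ paths.

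(ii) The sum of $4H_{11}^{(1)}v$ over the first-level cells of the rectangle of a missing pixel $x$ telescopes to $\pm v(x)$. A rectangle has at most $h^2$ cells, and each cell lies in the rectangles of at most $4h^2$ pixels. Again the Cauchy–Schwarz inequality gives the claim. ∎

Let $R>0$ be a bound for the gray values, and put $c_m:=2300\sqrt m\,2^m$. We assume one of the following, with some $\lambda>0$.

**(H1)** $1<p\le2$, the set $C$ is $h$-dense, and all first-level weights are at least $\lambda$.

**(H2)** $1\le p\le2$, the set $C$ is $h$-rectangular, and all first-level weights $\lambda_{11}$ are at least $\lambda$. If $p=1$, we also require $\lambda\ge64c_mh^4R$.

A block diagonal matrix $D$, with one symmetric $3\times3$ block per cell, is called *$\mu$-admissible* if

$$0\le D\le I\qquad\text{and}\qquad\langle DWv,Wv\rangle\ge\mu\|v\|^2\quad\text{for all }v=Pv.$$

**Lemma 2.2.** *Assume (H1) or (H2). There are $\mu\in(0,1]$ and $B\ge c_mR/\mu$, depending only on $p,\lambda,h,t,m,R$, with the following property. For every field $\xi$ and all coefficient arrays $y,y'$ with $|y|,|y'|\le B$ in each cell, there is a $\mu$-admissible $D$ with*

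$$\Psi(\xi;y')-\Psi(\xi;y)=D(y'-y).$$

*For $p=2$, one can take $B=\infty$, and $\mu$ does not depend on $R$.*

*Proof.* In each cell take $D=U\operatorname{diag}(d_1,d_2,d_3)U^{\mathrm T}$, where the $d_i$ are the difference quotients of the three scalar maps $s\mapsto(s-T_{\lambda_i}(s))/t$. We put $d_i=1$ if the two arguments coincide. Then $0\le D\le I$.

For $p>1$, the number $z=T_\lambda(s)$ solves $s=z+\lambda^p\operatorname{sgn}(z)|z|^{p-1}$, and $|z|\le|s|$. Hence, on $[-B,B]$ and for weights at least $\lambda$, the slope of $s-T(s)$ is at least

$$\kappa:=\frac{(p-1)\lambda^p}{B^{2-p}+(p-1)\lambda^p}.$$

For $p=2$ this means $\kappa=\lambda^2/(1+\lambda^2)$, also when $B=\infty$. For $p=1$ we take $B=\lambda$, and the slope is $\kappa:=1$.

By Lemma 2.1, $D$ is admissible with $\mu=\kappa/(144h^3t)$ under (H1), and with $\mu=\kappa/(64h^4t)$ under (H2). For $p=1$, the inequality $B\ge c_mR/\mu$ is part of (H2). For $1<p<2$, it holds for large $B$, since $1/\mu$ grows only like $B^{2-p}$. ∎

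The dependence of the rule on $\xi$ is controlled by the following assumption.

**(L)** There are $\ell_0>0$ and a $1$-Lipschitz function $\ell:\mathbb R^2\to[\ell_0,\infty)$ such that, in every cell,

$$|\Psi(\xi';y)-\Psi(\xi;y)|\le\frac{|\xi'-\xi|}{\ell(\xi)}\,|y|\qquad\text{for all }\xi,\xi'\text{ and }|y|\le B.$$

A constant $\ell$ gives an ordinary Lipschitz condition. A constant rule satisfies (L) with every $\ell$.

Our main example is the *EED rule* of Algorithm (E) in [4]. It has $p=2$, a time step $\tau>0$, and a contrast parameter $\alpha>0$. The kernel $K=K_\sigma$ is the sampled Gaussian with standard deviation $\sigma$, periodized and normalized. The diffusivity is

$$g(s):=1-e^{-3.31488(\alpha/s)^8},\qquad g(0):=1.$$

As in [4, Remark 3.1(ii)], the first column of $V$ is $\xi/|\xi|$. The shrinkage is the multiplication by $\operatorname{diag}(S(\xi),\gamma(\xi))$, where

$$S(\xi)=e^{-4\tau}I+\Delta\,\frac{\xi\xi^{\mathrm T}}{|\xi|^2},\qquad\Delta=e^{-4\tau g(|\xi|)}-e^{-4\tau},\qquad\gamma(\xi)=e^{-4\tau(g(|\xi|)+1)}.\tag{5}$$

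These functions are real analytic for $\xi\ne0$. They are smooth everywhere, because $1-g$ vanishes to infinite order at $0$. The weight across an edge is not bounded below, so (H1) fails. This is why we introduced (H2).

**Lemma 2.3.** *Let $0<\tau\le\tau_0$, and let $C$ be $h$-rectangular. The EED rule satisfies (H2), and one can take $t=1-e^{-8\tau}$ and $\mu=1/(128h^4)$. It satisfies (L) with $\ell(\xi)=(\alpha+|\xi|)/L$, where $L\ge1$ depends only on $\tau_0$.*

*Proof.* The eigenvalues of $I-S$ and the number $1-\gamma$ lie in $[0,t]$. Moreover, $1-\gamma\ge1-e^{-4\tau}\ge t/2$. This gives (H2) and the value of $\mu$.

Write $\Psi(\xi)$ for the matrix of $\Psi(\xi;\cdot)$. We have $0\le\Delta\le4\tau(1-g)$, and $\tau/t$ is bounded for $\tau\le\tau_0$. Hence, at $s=|\xi|$, the derivative of $\Psi$ is bounded by a constant times $|g'(s)|+(1-g(s))/s$. This is at most a constant times $1/(\alpha+s)$. If $|\xi'-\xi|\le(\alpha+|\xi|)/2$, we integrate along the segment from $\xi$ to $\xi'$. Otherwise we use $\|\Psi(\xi')-\Psi(\xi)\|\le1$. ∎

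## 3. Convergence considerations

We first show that the influence of a perturbation decays exponentially in space and time, for any sequence of admissible matrices. To this end, we conjugate with exponential weights, a technique that goes back to Combes and Thomas [5]. Put

$$\varepsilon:=\frac{\sqrt\mu}{80\cdot2^m},\qquad\rho:=1-\frac{t\mu}4,\qquad E(x):=e^{-\varepsilon|x|_\infty/2},\qquad\omega_z(x):=E(x-z)^2.$$

At most $8j$ pixels have distance $j\ge1$ from a given one. Hence $\|\omega_z\|\le2/\varepsilon$, and $\|E\|_1\le c_0$ with a constant $c_0\ge1$ depending only on $\varepsilon$.

The weight $\omega_z$ acts on images by multiplication, and on the cell $(k,x)$ by the factor $\omega_z(x)$. Let $\chi$ be the indicator function of the cells that contain a missing pixel. Then $PW^{\mathrm T}=PW^{\mathrm T}\chi$.

**Lemma 3.1.** *Let $D$ be $\mu$-admissible, $v=Pv$, and $v^+:=v-tPW^{\mathrm T}D(Wv+y)$. For $\omega=\omega_z$ and for $\omega=1$, we have*

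$$\|\omega v^+\|^2\le\Big(1-\frac{t\mu}2\Big)\|\omega v\|^2+64t\|\omega\chi y\|^2,\qquad\|\omega PW^{\mathrm T}y\|\le2\|\omega\chi y\|.$$

*Proof.* Each of the $3m$ scalar filter matrices in $W$ has absolute row and column sums equal to one. Conjugation by $\omega^{\pm1}$ changes its level-$k$ entries by a relative amount of at most $e^{\varepsilon2^k}-1\le2\varepsilon2^k$. The Schur test yields

$$\|\omega^{\pm1}W\omega^{\mp1}-W\|^2\le3\sum_{k=1}^m(2\varepsilon2^k)^2\le16\varepsilon^24^m=\frac\mu{400}.$$

This proves the second inequality.

Now put $Y:=D^{1/2}WP$ and $Y_\pm:=\omega^{\pm1}Y\omega^{\mp1}$. Since $\omega$ commutes with $D$ and $P$, we get $\|Y_\pm-Y\|\le\sqrt\mu/20$ and $\|Y_-\|\le1.05$. With $q:=\omega v$ and $\hat y:=\omega D^{1/2}\chi y$, we have

$$\omega v^+=q-tY_-^{\mathrm T}(Y_+q+\hat y).$$

Let $b:=\|Yq\|$. Admissibility gives $b\ge\sqrt\mu\|q\|$, so $\|(Y_\pm-Y)q\|\le b/20$. Therefore $\|Y_\pm q\|\le1.05b$ and $\langle Y_-q,Y_+q\rangle\ge0.8975b^2$. Using $t^2\le t$, we obtain

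$$\begin{aligned}\|\omega v^+\|^2&\le\|q\|^2+t\big(-1.795b^2+2.1b\|\hat y\|+1.05^2(1.05b+\|\hat y\|)^2\big)\\&\le\|q\|^2+t\big(-0.579b^2+4.42b\|\hat y\|+1.11\|\hat y\|^2\big)\\&\le\|q\|^2+t\big(-\tfrac12b^2+64\|\hat y\|^2\big).\end{aligned}$$

The last step holds because $4.42^2\le4\cdot0.079\cdot62.89$. Finally, $b^2\ge\mu\|q\|^2$ and $\|\hat y\|\le\|\omega\chi y\|$. ∎

We measure the variation of $f$ at the holes by

$$G_f(x):=\sum_{k=1}^m\chi(k,x)\,|Wf(k,x)|.$$

The next lemma holds for every rule and does not use (L).

**Lemma 3.2.** *Assume (H1) or (H2), and let $\|f\|_\infty,\|u_0\|_\infty\le R$. With $c_1:=4/\varepsilon$, the iterates satisfy*

$$\|u_r\|_\infty\le c_mR/\mu\qquad\text{and}\qquad|u_r-f|\le c_1\big(E^2*G_f+\rho^rR\big).\tag{6}$$

*Proof.* Both bounds hold for $r=0$. Suppose that $\|u_s\|_\infty\le c_mR/\mu\le B$ for all $s<r$, and put $v_s:=u_s-f=Pv_s$. Since $\Psi(\xi;0)=0$, it follows from (3), (4), and Lemma 2.2 that

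$$v_{s+1}=v_s-tPW^{\mathrm T}D_s(Wv_s+Wf)$$

with admissible matrices $D_s$. We iterate Lemma 3.1 and take square roots, using $(1-t\mu/2)^{1/2}\le\rho$. This gives

$$|v_r(z)|\le\|\omega_zv_r\|\le\frac4\varepsilon\rho^rR+\frac{12}{\sqrt\mu}\|\omega_z\chi Wf\|.$$

The last norm is at most $(E^2*G_f)(z)$, and $12/\sqrt\mu\le c_1$. This proves the second bound. The same norm is also at most $2\sqrt m\,R/\varepsilon$. Hence

$$\|u_r\|_\infty\le R\Big(1+\frac{320\cdot2^m}{\sqrt\mu}+\frac{1920\sqrt m\,2^m}{\mu}\Big)\le\frac{c_mR}\mu.\qquad∎$$

Finally, let

$$\mathcal K:=\max_k|H^{(k)}K|,\qquad\Gamma_f:=\mathcal K*E*G_f.$$

Then $|\xi_k(v)|\le\mathcal K*|v|$ for every image $v$, and $\|\mathcal K\|_1\le2m$. The kernel $\mathcal K$ contains a derivative of $K$, so $\Gamma_f$ becomes small under strong smoothing. We can now state our main result.

**Theorem 3.3.** *Let $\|f\|_\infty\le R$, assume (H1) or (H2), and let $\mu$ be as in Lemma 2.2. Consider Algorithm I with start images satisfying $\|u_0\|_\infty\le R$. There is $\theta>0$, depending only on $\mu$ and $m$, such that the following holds.*

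(i) *Suppose that the rule satisfies (L) and that*

$$\Gamma_f(x)\le\theta\,\ell\big(\xi_k(f)(x)\big)\qquad\text{for all cells }(k,x).\tag{7}$$

*Then all these sequences converge to the same fixed point $u^*$, and*

$$\|u_r-u^*\|_\infty\le M\Big(1-\frac{t\mu}8\Big)^r,$$

*where $M$ depends only on $\mu,m,t,R,\ell_0$. If $p=2$, then $u^*$ is the only fixed point, and it attracts every start image.*

(ii) *If the rule is constant, condition (7) is not needed. The limit solves (2), and*

$$\|u_r-u^*\|\le\rho^r\|u_0-u^*\|,\qquad\|u_r-u^*\|_\infty\le\frac2\varepsilon\rho^r\|u_0-u^*\|_\infty.$$

*Proof.* (i) Put $c_2:=1+2mc_1$ and $\theta:=\mu/(64c_0c_2)$. Then $\theta\le1/(4c_1)$. We abbreviate $\ell_f(k,x):=\ell(\xi_k(f)(x))$ and define

$$\eta:=\frac{\theta\ell_0}{2mc_0},\qquad w:=E*(G_f+\eta),\qquad\tilde w:=E^2*(G_f+\eta).$$

Then $G_f+\eta\le\tilde w\le w$. By (7),

$$\mathcal K*w\le\Gamma_f+\theta\ell_0\le2\theta\ell_f.\tag{8}$$

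The triangle inequality gives $E(x')^2E(x-x')^2\le E(x)E(x')$. Hence $E^2*E^2\le c_0E$, and so

$$E^2*\tilde w\le c_0w.\tag{9}$$

Let $(u_r)$ and $(u_r')$ be two sequences that satisfy (4) and (6) and agree with $f$ on $C$. Let $r_0\ge0$ be the first index with $\rho^{r_0}R\le\eta$, and let $r\ge r_0$. By (6), we have $|u_r-f|\le c_1\tilde w$. Thus (8) gives $|\xi_k(u_r)-\xi_k(f)|\le2c_1\theta\ell_f\le\ell_f/2$. Since $\ell$ is $1$-Lipschitz,

$$\ell(\xi_k(u_r))\ge\ell_f/2.\tag{10}$$

Within a cell, $\tilde w$ changes by a factor of at most $e^{\varepsilon2^m}\le2$. Therefore (3) yields

$$\sum_k\chi(k,\cdot)\,|Wu_r(k,\cdot)|\le G_f+2mc_1\tilde w\le c_2\tilde w.\tag{11}$$

We measure the difference $e_r:=u_r'-u_r$ by

$$N_r:=\max_{z\in\Omega}\frac{\|\omega_ze_r\|}{w(z)}.$$

Then $|e_r|\le N_rw$, and (8) implies $|\xi_k(e_r)|\le2\theta N_r\ell_f$. Lemma 2.2, applied with the field $\xi(u_r')$, provides an admissible $D_r$ such that

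$$\begin{aligned}e_{r+1}&=e_r-tPW^{\mathrm T}D_rWe_r-tPW^{\mathrm T}\zeta_r,\\\zeta_r&:=\Psi(\xi(u_r');Wu_r)-\Psi(\xi(u_r);Wu_r).\end{aligned}\tag{12}$$

By (L) and (10), we have $|\zeta_r|\le4\theta N_r|Wu_r|$ in every cell. We bound the $\ell_2$ norm by the $\ell_1$ norm and use (11) and (9) to get

$$\|\omega_z\chi\zeta_r\|\le4\theta c_2N_r\,(E^2*\tilde w)(z)\le4\theta c_0c_2N_r\,w(z).$$

Lemma 3.1 applied to (12) now gives

$$N_{r+1}\le(\rho+8t\theta c_0c_2)N_r=\Big(1-\frac{t\mu}8\Big)N_r.$$

Moreover, $\eta\le w\le c_0(mR+\eta)$ and $\|e_r\|_\infty\le2c_mR/\mu$ for all $r$. Consequently, $\|e_r\|_\infty\le M'(1-t\mu/8)^r$ for all $r\ge0$, where $M'$ depends only on $\mu,m,t,R,\ell_0$.

The shifted sequence $u_r':=u_{r+1}$ also satisfies (6). Hence $(u_r)$ converges at the stated rate, with $M=8M'/(t\mu)$. The limit is a fixed point by continuity. Taking for $(u_r')$ the sequence from another start shows that the limits agree. If $p=2$, then $\mu$ and $\theta$ do not depend on $R$, so $R$ may be taken arbitrarily large.

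(ii) For a constant rule, (L) and (7) hold with a large constant $\ell$, so part (i) applies. With $u_r':=u^*$, we obtain (12) for all $r\ge0$ with $\zeta_r=0$. The two estimates follow from Lemma 3.1 with $\omega=1$ and $\omega=\omega_z$. The convex objective in (2) has the gradient $tW^{\mathrm T}\Psi(Wu)$, so the fixed points of (4) are its constrained minimizers. ∎

For the EED rule, condition (7) follows from a bound on the *local variation*

$$\operatorname{Var}_\sigma(f):=\max_{x\in\Omega}\ \frac1{\sigma^2}\sum_{j\in\mathbb Z^2,\ |j_1|,|j_2|\le\sigma}G_f(x+j).$$

**Corollary 3.4.** *Let $C$ be $h$-rectangular, $\sigma\ge1$, and $0<\tau\le\tau_0$. There is $c>0$, depending only on $h,m,\tau_0$, such that the following holds. If*

$$\operatorname{Var}_\sigma(f)\le c\,\alpha\sigma,\tag{13}$$

*then Algorithm I with the EED rule has exactly one fixed point. It converges to this point from every start, linearly in the maximum norm, with factor $1-(1-e^{-8\tau})/(1024h^4)$.*

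*Proof.* The filters in $H^{(k)}$ have sum zero and support of diameter at most $2^m$. By the mean value theorem, $\mathcal K$ is therefore bounded by the periodization of $c'\sigma^{-3}e^{-|x|/\sigma}$, with $c'$ depending only on $m$. Tiling $\mathbb Z^2$ by squares with $2\lfloor\sigma\rfloor+1$ pixels per side, we obtain $\mathcal K*G_f\le c''\operatorname{Var}_\sigma(f)/\sigma$. Thus $\Gamma_f\le c_0c''c\,\alpha$. For small $c$, this is at most $\theta\alpha/L$. The claim follows from Lemma 2.3 and Theorem 3.3(i). ∎

*Remark* 3.5. Let $\|f\|_\infty\le R$. Suppose that $f$ is piecewise constant and that $O(\sigma)$ cells per window of radius $\sigma$ meet a jump. Then $\operatorname{Var}_\sigma(f)=O(R/\sigma)$, so (13) allows a contrast $R$ of order $\alpha\sigma^2$ for every $h$-rectangular mask. At a straight edge of this height, $|\xi|$ is of order $\alpha\sigma$, and $g$ is of order $\sigma^{-8}$. For large $\sigma$, the corollary thus covers strongly anisotropic diffusion.

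If each window contains only a bounded number of missing pixels, then (13) allows arbitrary images with $R$ of order $\alpha\sigma^3$.

*Remark* 3.6. The case $p=1$ cannot be added to (H1), even for constant rules. Take $m=1$, $V=I$, and all weights equal to $\lambda$. Let the pixels $(1,0),\dots,(s,0)$ be missing, where $n\ge s+2$, so that $C$ is $1$-dense. Let $f=\pm R$ on the rows $x_2=\pm1$ and $f=0$ elsewhere, with $R>2\lambda$.

For small values $v_i$ of the missing pixels, the vertical details exceed the threshold, and their contributions to (4) cancel. The iteration becomes $v_i\mapsto v_i+\frac14(v_{i-1}-2v_i+v_{i+1})$ with $v_0=v_{s+1}=0$. Its convergence factor $\cos^2\frac\pi{2s+2}$ tends to one as $s\to\infty$.

## 4. Examples of divergence

Throughout this section we use the EED rule, and $\delta_z$ is the unit impulse at $z$. All masks are $1$-rectangular, so the iterates are bounded by Lemma 3.2. Our first example shows that no choice of the parameters guarantees convergence for all images.

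**Proposition 4.1.** *Let $m=1$, and let $\sigma,\tau,\alpha>0$ be arbitrary. For all sufficiently large $n$, there is an image with one missing pixel for which Algorithm I converges for only countably many start values.*

*Proof.* Let the origin be missing. Put

$$f(\pm1,0)=-f(0,\pm1)=R,\qquad f(\pm2,0)=-f(0,\pm2)=R',$$

and $f=0$ elsewhere. Write $K_\sigma(i,j)=q_iq_j$. By symmetry, $K_\sigma*f$ vanishes at $(0,0)$ and $(1,1)$. At $(1,0)$ and $(0,1)$ it takes the values $b$ and $-b$, where

$$b=R\,(q_0^2+q_0q_2-2q_1^2)+R'\,(q_0q_1+q_0q_3-2q_1q_2).$$

As $n\to\infty$, the ratios $q_j/q_0$ tend to $q^{j^2}$ with $q=e^{-1/(2\sigma^2)}$. The coefficient of $R'$, divided by $q_0^2$, tends to $q(1-q^4)^2>0$. For large $n$, we may therefore prescribe $R>0$ and $b<0$ independently. Also $\beta:=q_0^2-q_1^2>0$ for large $n$.

Let $u=f+X\delta_0$. In the cell $\{0,1\}^2$, the low-pass and diagonal coefficients of $u$ both equal $X/4$, and

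$$H^{(1)}u=-\tfrac X4(1,1)^{\mathrm T}+\tfrac R2(1,-1)^{\mathrm T},\qquad\xi=-\tfrac{\beta X}4(1,1)^{\mathrm T}+\tfrac b2(1,-1)^{\mathrm T}.$$

By reflection symmetry, the four cells around the origin contribute equally to the update. With $\mathbf e:=(1,1)^{\mathrm T}/\sqrt2$, formula (5) shows that the iteration is $X\mapsto X\,\Xi(X)$, where

$$\Xi(X)=\frac{1+\gamma+2\,\mathbf e^{\mathrm T}S\mathbf e}4+\frac{2\Delta\beta bR}{\beta^2X^2+4b^2}.$$

The first term is less than one, and the second is negative. Hence $0$ is the only fixed point. For fixed $b$ and large $R$, we have $\Xi(0)<-1$. An orbit can then converge only by hitting $0$ exactly. Since $\xi\ne0$, the map is real analytic, and it is not constant. Thus $0$ has only countably many iterated preimages. ∎

For instance, take $\sigma=\tau=1$ and $\alpha=2$, the values in the second experiment of [4]. For large $n$, the choice $R=200$, $R'=-250$ gives $b\approx-5.32$ and $\Xi(0)\approx-1.44$.

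In this example the image depends on $\tau$, and the divergence is caused by overshooting. Our second example persists for all small time steps and shows that (13) has the right order. It uses a ring of four pixels with negative feedback, a classical source of oscillations [7].

**Theorem 4.2.** *For all $m\ge1$ and $\tau_0>0$, there are constants $\sigma_0$ and $\bar c$ with the following property. For all $\alpha>0$, $\sigma\ge\sigma_0$, and $n\ge\sigma^2$, there is an image $f$ with four isolated missing pixels and*

$$\operatorname{Var}_\sigma(f)\le\bar c\,\alpha\sigma,\qquad\|f\|_\infty\le\bar c\,\alpha\sigma^3,$$

*such that, for every $\tau\in(0,\tau_0]$, Algorithm I has exactly one fixed point but fails to converge for Lebesgue almost every start.*

*Proof.* By scaling, we may assume $\alpha=1$. We will choose first a large number $d$ and then $\sigma_0$. All limits below are uniform in $\tau\le\tau_0$ and $n\ge\sigma^2$.

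*1. The image.* Let $l:=\lfloor d\sigma\rfloor$. The missing pixels are

$$z_0=(0,0),\quad z_1=(l,0),\quad z_2=(l,l),\quad z_3=(0,l),$$

with indices taken modulo $4$. Put $\mathbf e_i:=(z_{i+1}-z_i)/l$, so that $z_{i-1}=z_i+l\mathbf e_{i+1}$. Let $s_0:=-1$ and $s_1=s_2=s_3:=1$. We define

$$a_*:=2\sum_{k=1}^m4^{-k},\qquad b_*:=8\sum_{k=1}^m16^{-k},\qquad c_*:=\frac{7a_*}{4b_*},\qquad R:=2\pi e^{d^2/2}\sigma^3,$$

and

$$\Pi_i:=\sum_{j\in\{\pm1\}^2}j_1j_2\,\delta_{z_i+j},\qquad f:=-R\sum_{i=0}^3\big(\delta_{z_i-l\mathbf e_i}+(-1)^is_ic_*\Pi_i\big).$$

For large $\sigma$, a cell containing $z_i$ meets no other missing pixel, and it meets the support of $f$ only in that of $\Pi_i$. Hence $\|G_f\|_1$ and $\|f\|_\infty$ are at most $R$ times a constant depending on $m$. Once $d$ is fixed, this gives the two stated bounds.

*2. The iteration.* Write $u=f+R\sum_iX_i\delta_{z_i}$, and put

$$\Theta(\xi):=\frac{\operatorname{diag}(I-S(\xi),\,1-\gamma(\xi))}{1-e^{-4\tau}}.$$

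By (5), we have

$$0\le\Theta\le2I,\qquad\Theta_{33}\ge1,\qquad\operatorname{tr}\Theta\ge2,\qquad|\Theta_{12}|\le\tfrac12.\tag{14}$$

The first and second derivatives of $\Theta$ are bounded uniformly in $\tau\le\tau_0$. The iteration (4) is the map $\Phi(X):=X+(1-e^{-4\tau})F(X)$, where

$$F_i=-a_iX_i+(-1)^is_ic_*b_i,\qquad a_i:=\langle W\delta_{z_i},\Theta W\delta_{z_i}\rangle,\qquad b_i:=\langle W\delta_{z_i},\Theta W\Pi_i\rangle.$$

Here $\Theta$ is evaluated cellwise at $\xi(u)$. By (14), $a_i\ge\|H_{11}^{(1)}\delta_{z_i}\|^2=\frac14$ and $|b_i|\le4$. Thus all zeros of $F$ satisfy $|X_i|\le16c_*$.

If $\Theta$ takes a single value $\Theta^{(k)}$ on the level-$k$ cells containing $z_i$, then

$$a_i=\sum_k4^{-k}\operatorname{tr}\Theta^{(k)},\qquad b_i=-8\sum_k16^{-k}\Theta^{(k)}_{12}.\tag{15}$$

The first formula follows from the orthogonality of the three filters. In the second, the diagonal entries of $\Theta^{(k)}$ do not contribute, because autocorrelations are even in each coordinate and $\Pi_i$ is odd about $z_i$. Since $\sum_j\psi_k(j)\varphi_k(j\pm1)=\mp4^{-k}$, each of the two off-diagonal entries has the coefficient $-4\cdot16^{-k}$.

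*3. The limit $\sigma\to\infty$.* Let $\mathcal G$ be the standard Gaussian density on $\mathbb R^2$. Since $\sum_jj\psi_k(j)=2^{k-2}$, Taylor expansion shows that

$$\sigma^3H^{(k)}K_\sigma(x)\to2^{k-2}\nabla\mathcal G(x')\qquad\text{if }x/\sigma\to x'.$$

Consider a level-$k$ cell containing $z_i$. A pixel of value $R$ at $z_i+l\nu+O(1)$ contributes, in the limit, the vector $2^{k-2}d\,\nu\,e^{-d^2(|\nu|^2-1)/2}$ to $\xi$. The patterns $\Pi_j$ contribute nothing, since they have sum zero, and neither does $z_i$ itself. The pixels $z_{i\pm1}$ and $z_i-l\mathbf e_i$ have $|\nu|=1$. The remaining ones have $|\nu|^2\ge2$.

Hence the affine map $X\mapsto\xi$ of this cell converges to $2^{k-2}d\,\eta_i^d$. Here $\eta_i^d$ is affine, does not depend on the cell, and converges as $d\to\infty$ to

$$\eta_i(X):=(1+X_{i+1})\mathbf e_i+X_{i-1}\mathbf e_{i+1}.$$

It follows that $a_i$ and $b_i$ converge, in $C^1$ on bounded sets, to the expressions (15) with $\Theta^{(k)}=\Theta(2^{k-2}d\,\eta_i^d)$. By (14), these limits satisfy $a_i\ge a_*$ and $|b_i|\le b_*/2$. Since $c_*b_*/(2a_*)=7/8$, all zeros of $F$ lie in $Q:=[-0.9,0.9]^4$ when $\sigma$ is large.

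*4. The limit $d\to\infty$.* On $Q$ we have $|\eta_i|\ge0.1$. Further, $g(s)\to0$ and $sg'(s)\to0$ as $s\to\infty$. Therefore, in $C^1(Q)$,

$$\operatorname{tr}\Theta^{(k)}\to2,\qquad\Theta_{12}^{(k)}\to-\frac{\eta_{i,1}\eta_{i,2}}{|\eta_i|^2}.$$

Note that $\eta_{i,1}\eta_{i,2}=(-1)^i(1+X_{i+1})X_{i-1}$. By choosing first $d$ and then $\sigma_0$ large, we can thus make $F$ arbitrarily close in $C^1(Q)$ to

$$F_i^\infty(X):=a_*\Big(-X_i+\frac74s_i\,\frac{(1+X_{i+1})X_{i-1}}{(1+X_{i+1})^2+X_{i-1}^2}\Big).$$

A zero of $F^\infty$ in $Q$ satisfies $\operatorname{sgn}X_i=s_i\operatorname{sgn}X_{i-1}$ for all $i$. Since $s_0s_1s_2s_3=-1$, the only zero is $X=0$. The Jacobian there has the eigenvalues $a_*(-1+\frac74\zeta)$ with $\zeta^4=-1$. All four are nonreal, and two have positive real part, because $\frac74>\sqrt2$.

These properties persist under small $C^1$ perturbations. Hence $F$ has exactly one zero $X^*$, which is the only fixed point of $\Phi$. The matrix $\Phi'(X^*)$ is invertible and has at least two eigenvalues outside the closed unit disc.

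*5. Almost every orbit diverges.* We argue as in [9]. The center-stable manifold theorem [13, Theorem III.7] states the following for a fixed point of a local $C^1$ diffeomorphism. All points whose forward orbits stay in a sufficiently small ball around it lie on an embedded $C^1$ disc. The dimension of this disc is the number of eigenvalues of modulus at most one. In our case the disc $\mathcal M$ has dimension at most two, so it is a null set in $\mathbb R^4$. Every convergent orbit tends to $X^*$, and hence starts in $\bigcup_{r\ge0}\Phi^{-r}(\mathcal M)$.

It remains to show that preimages of null sets under $\Phi$ are null. For each cell containing a missing pixel, the affine map $X\mapsto\xi$ has rank two if $d$ and $\sigma$ are large, because $\eta_i$ has rank two. Thus $\Phi$ is real analytic outside finitely many planes in $\mathbb R^4$, whose complement is connected. Since $\det\Phi'$ is nonzero near $X^*$, it is nonzero almost everywhere. So $\Phi$ is a local diffeomorphism near almost every point, and the claim follows. ∎
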